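# Competing with Stateful Policies from a Few Observations per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret against a class of finite-state policies when the learner may observe the rewards of $m$ actions in each round. Feige, Koren and Tennenholtz (2014) showed that the minimax regret is $T/\mathrm{polylog}\,T$ for $m=1$, whereas it is of order $\sqrt T$ under full information. We describe the regime in between. Two observations per round already give regret $O(T^{1-c})$, with $c>0$, against every fixed class. With $m$ observations, the worst-case exponent over all classes is $1/2+2^{-\Theta(m)}$. Moreover, $\Theta(\log\log T)$ observations are necessary and sufficient for regret $\sqrt T$, up to factors polylogarithmic in $T$ and quasi-polynomial in the size of the class.

## 1 Introduction

Many decision rules have memory. A dosing protocol reacts to earlier responses, and a pricing rule reacts to earlier sales. The state of such a rule depends on the rewards of the actions it recommends. A learner who misses one of these rewards may never again know what the rule would recommend.

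Feige, Koren and Tennenholtz (2014) formalized this difficulty for $k$ policies with $S$ states each. Under bandit feedback, they proved a regret bound of $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$ and a lower bound of $\Omega(T/\log^{3/2}T)$ for $k=S=3$. Under full information the regret is $O(\sqrt{T\log k})$. The horizon needed for a given accuracy therefore differs exponentially between the two feedback models. How many observations per round does it take to close this gap?

For policies without state, intermediate feedback is well understood (Seldin et al., 2014). Related work covers learning with two queries per round (Lu et al., 2024; Braverman et al., 2026) and with a small pool of experts (Peng and Zhang, 2023; Peng and Rubinstein, 2023). These methods leave our question open for two reasons. **First, query-efficient methods return to an expert after leaving it.** A stateful policy cannot be resumed in this way. **Second, pool-based methods follow a number of experts that grows at least logarithmically with the horizon.** To our knowledge, no polynomial rate was known for any number of observations that is independent of the class.

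We make three contributions. **First, the exponential gap lies entirely between one observation and two** (Theorem 1). **Second, the regret exponent approaches $1/2$ exponentially fast in the number of observations, uniformly over all classes** (Theorem 2). For example, three observations give the exponent $2/3$. **Third, the approach is no faster than exponential** (Theorem 3). In particular, no constant number of observations gives $\sqrt T$ regret against all classes.

## 2 Preliminaries

We formulate the problem, restate it in terms of paths, and record the published results that we use.

### 2.1 Problem Formulation

Before play, an adversary fixes reward functions $\rho_1,\dots,\rho_T$ from a finite action set to $[0,1]$. A *stateful policy* has $S$ states, an initial state, an action map $f$ and a transition map $g$. In state $s$ at round $t$, it takes action $f(s)$ and moves to state $g(s,\rho_t(f(s)))$.

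The learner knows a class of $k\ge2$ such policies. In each round it chooses at most $m$ actions, called *probes*, and plays one of them. It then observes the rewards of all its probes. Its regret is the total reward of the best policy minus its own total reward.

Let $R_m(T;k,S)$ be the minimax expected regret for the worst class with these parameters. Define
$$
\alpha_m=\sup_{k,S}\ \limsup_{T\to\infty}\frac{\log R_m(T;k,S)}{\log T}.
$$
We write $n=kS$. The letters $c,C$ denote positive universal constants.

### 2.2 Systems and Tracks

A *system* on $n$ nodes consists of values $y_t:[n]\to[0,1]$ and successor maps $\sigma_t:[n]\to[n]$, all fixed in advance. A *path* is a sequence of nodes with $v_{t+1}=\sigma_t(v_t)$.

A *track* occupies one node $v$ in each round and observes $y_t(v)$ and $\sigma_t(v)$. It moves to $\sigma_t(v)$ unless the learner places it elsewhere. A *reset* places it on a uniformly random node. The rounds from one reset to the next form an *episode*.

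A policy class and a reward sequence define a system whose nodes are the pairs (policy, state). Each track uses one probe, and each policy follows a path. It therefore suffices to compete with the best path using $m$ tracks.

We often group rounds into blocks and move tracks freely only between blocks. Each block then acts as one round of a new system, whose successor map is the composition of the original maps.

A *$\delta$-solver* is a procedure of fixed length that plays one of its tracks in each round. On every system, its expected average value must be at least that of the best path minus $\delta$.

### 2.3 Two Known Results

**Hedging** (Cesa-Bianchi and Lugosi, 2006, Chapters 2 and 4). Consider $K$ fully observed reward streams in $[0,1]$ over $L$ rounds, independent of the forecaster's coins. Exponential weights has expected regret at most $\sqrt{(L/2)\log K}$. With probability at least $1-\gamma$, its regret is at most $\sqrt{(L/2)\log K}+\sqrt{(L/2)\log(1/\gamma)}$. In our algorithms, the tracks never depend on which stream is played.

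**One probe** (Feige, Koren and Tennenholtz, 2014). We have $R_1(T;k,S)=O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$ and $R_1(T;3,3)=\Omega(T/\log^{3/2}T)$.

## 3 Learning with an Incumbent

Section 3.1 treats an easy case. Section 3.2 explains how to remove its assumption, and Section 3.3 gives the algorithms.

### 3.1 Toy Example

Suppose that one path has the largest value in every round. Keep an *incumbent* on one track, and reset the other track in every round. Whenever the second track leads, reset the incumbent with probability equal to the lead.

Once the incumbent is on the best path, it is never reset. The expected number of its resets is thus at most $n$. This number is also at least $1/n$ times the incumbent's expected regret, because the second track is on the best path with probability $1/n$. Hence the regret is at most $n^2$.

In a general system the best path is sometimes behind. It can then be dropped, and finding it again may cost much more than the lead that displaced it.

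### 3.2 The Main Idea

A lead over the best path is also a chance to earn more than the benchmark. We use such gains to pay for the searches.

Consider a sequence of increasing block lengths. Let $V_i$ be the average value obtained by following the best path within each block of the $i$th length. The sequence $V_i$ decreases to the benchmark $V$. An incumbent tested at scale $i$ falls short of $V$ by at most a multiple of $V_i-V_{i+1}$. At a random scale, this is a small fraction of $V_1-V$. Meanwhile, the second track can earn a fixed fraction of $V_1-V$ by working at the finest scale.

To improve the exponent, we use another track as a clock that advances only when it beats the incumbent. In the resulting units of time, a solver of fixed accuracy suffices. The best of our tracks in each round then matches the best path up to a total that does not grow with $T$. A recursion over block lengths turns this guarantee into played reward.

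### 3.3 The Complete Algorithms

**Step 1: one-track subroutines.** Fix $\eta\in(0,1/2]$ and $a,b\ge1$. Write $\bar x$ for the average value seen by a one-track procedure and $\bar r$ for the average value of a path. The procedure is an *$(a,\eta)$-collector* if $E\bar x\ge\bar r/a-\eta$ for all systems and paths. It is a *$(b,\eta)$-avoider* if $E\bar x\le b\bar r+\eta$ for all systems and paths. Each of the following procedures begins with a reset.

- The *simple collector* lasts one round.
- The *simple avoider* lasts $\lceil n/\eta\rceil$ rounds. After each round, it resets with probability equal to the value just seen.
- The *threshold collector* lasts $d^J$ rounds, where $d=2n$ and $J=\lceil128\log(1/\eta)\rceil$. Put $h=\lceil\log_2(1/\eta)\rceil$. Draw $j\in\{0,\dots,J-1\}$ and $\theta\in\{2^{-1},\dots,2^{-h}\}$ uniformly and independently. Split time into units of $d^j$ rounds and groups of $d$ units. Reset at the start of each group. Also reset after any unit at whose end the episode's average value is below $\theta$.
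- The *mirror avoider* lasts $N=\lceil4n/\eta\rceil$ rounds. Put $\ell=1+\log_2N$. Let $X[s,t]$ be the total value it has seen in rounds $s,\dots,t$, counting rounds before 1 as zero. An episode that began at $s$ ends at the first length $w$ for which
$$
X[s,s+w-1]>1+\frac{X[s-w,s-1]}{2\ell}.\tag{1}
$$

**Step 2: a two-track solver (Algorithm 1).** Take an $(a,\eta)$-collector of length $N_1$ and a $(b,\eta)$-avoider of length $N_2$. Set
$$
Q=\lceil2a^2b\rceil,\qquad L_i=\lceil\eta^{-2}\rceil(N_1N_2)^i .
$$
The algorithm lasts $L_{Q+1}$ rounds. An *$i$-block* is an aligned block of $L_i$ rounds. The *lead* of a node on a block is the positive part of the difference between the block average of its path and that of the incumbent.

Draw $i$ uniformly from $\{1,\dots,Q\}$ and split time into *periods* of $N_1L_i$ rounds. Within each $(i+1)$-block, a fresh avoider controls the incumbent, with periods as its rounds. In each period, a fair coin selects one of two modes.

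- *Test.* The second track runs the collector on the leads, with $i$-blocks as its rounds. Play the incumbent. Report the average collected lead to the avoider as the value of this period.
- *Earn.* The second track repeatedly runs the collector on the leads, with $0$-blocks as its rounds. In each $0$-block, hedge between the two tracks. Report the value zero to the avoider.

**Step 3: a clock (Algorithm 2).** Set $D=1+2n\{1+\log(8n^2)\}$ and $\delta=1/(4nD)$. Take a $\delta$-solver with $q$ tracks and length $N$. Add an incumbent track, with value $c_t$, and a *scout* track that is reset in every round. Let $z_t$ be the positive part of the scout's value minus $c_t$.

A *tick* ends as soon as the sum of $z_t$ over it reaches 1. An *epoch* consists of $N$ ticks. At the start of each epoch, reset the incumbent and start a fresh solver, with ticks as its rounds. The value that the solver sees for a node in a tick is
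$$
\min\Big\{1,\ D^{-1}\sum_{t\in\text{tick}}(y_t(v_t)-c_t)_+\Big\},
$$
where $(v_t)$ is the path from that node. Algorithm 2 only moves its $q+2$ tracks. The choice of what to play is made in Step 4.

**Step 4: recursion (Algorithm 3).** Let $q\le2$, and set
$$
\beta_j=\frac1{2-2^{-j}},\qquad \Gamma=N+66nD^2N\log T,\qquad A=16\Gamma^2 .
$$
For each horizon $L\le T$ we define a procedure $P_j$ with $(q+2)j$ tracks. The procedure $P_0$ is a dummy stream with reward zero. If $L\le A$, then $P_{j+1}$ plays arbitrarily. Otherwise it forms blocks of length $H=\lfloor(L/A)^{1/(\beta_j+1/2)}\rfloor$, the last possibly shorter, and does the following.

1. In each block, simulate a fresh copy of $P_j$. Let $B$ be its total reward.
2. On $q+2$ further tracks, run Algorithm 2 with blocks as its rounds. A node whose path has block total $Y$ is given the value $\min\{1,(Y-B)_+/(AH^{\beta_j})\}$.
3. In each block, hedge among $P_j$ and these $q+2$ tracks. If the dummy stream is selected, play any track.

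## 4 Theory

All proofs are in the appendix.

### 4.1 Regret with Two Probes

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$, there is a two-track $\varepsilon$-solver whose length $N$ satisfies*
$$
\log N\le C\min\{n^3\log(n/\varepsilon),\ \log^6(n/\varepsilon)\}.
$$
*Consequently, $R_2(T;k,S)\le\varepsilon T+N$ for all $T$, and $R_2(T;k,S)\le Cn\,T^{1-c/n^3}$.*

For a fixed class, two probes thus reach average regret $\varepsilon$ after a number of rounds polynomial in $1/\varepsilon$. One probe can require $\exp\{\Omega(\varepsilon^{-2/3})\}$ rounds. The second term in the minimum shows that the two-probe horizon is also quasi-polynomial in $n$ and $1/\varepsilon$ jointly.

### 4.2 Regret with More Probes

**Theorem 2.** *For all $j\ge1$ and $T\ge2$,*

*(i) $R_{4j}(T;k,S)\le \exp(C\log^6n)\,T^{\beta_j}\log^2T$;*

*(ii) $R_{3j}(T;k,S)\le \exp(n^{C})\,T^{\beta_j}\log^2T$.*

**Theorem 3.** *For all $m\ge1$ and $T\ge2$,*
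$$
R_m(T;18m,18m)\ \ge\ \frac{c\;T^{1/2+2\cdot9^{-(m+1)}}}{m^{3/2}\log^{1/4}T}.
$$

These theorems have two consequences. First, for every $m\geq1$,
$$
\frac{2}{9^{m+1}}\ \le\ \alpha_m-\frac12\ \le\ \frac1{2^{\lfloor m/3\rfloor+2}-2}.
$$
Hence $\alpha_m=1/2+2^{-\Theta(m)}$.

Second, for $T\ge4$, the choice $m=4\lceil\log_2\log_2T\rceil$ gives regret at most $\exp(C\log^6n)\sqrt T\log^2T$. If instead $m\le\frac15\log\log T$, a class with $k=S=O(\log\log T)$ forces regret $\sqrt T\exp\{\Omega(\sqrt{\log T})\}$. The number of probes needed for a guarantee of the former kind is therefore $\Theta(\log\log T)$.

### 4.3 Comparison with Existing Results

For $k$ experts without state, $m$ observations give regret $\sqrt{kT/m}$ up to logarithmic factors (Seldin et al., 2014). The exponent there does not depend on $m$. Theorem 3 shows that this fails once policies have state. The exponents $\beta_j$ also occur in batched bandits (Perchet et al., 2016; Gao et al., 2019), where the limited resource is the number of batches.

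Several ingredients come from earlier work. Telescoping blockwise optima over a random scale, as in Lemma A.3, is an argument of Qiao and Valiant (2021) for selective learning. The threshold collector is a multiplicative version of the local repetition method of Feige, Koren and Tennenholtz (2014); see also Drucker (2013). Our lower bound uses their device of hiding paths by random permutations and encoding successors in rewards.

## 5 Discussion

We have determined how many probes are needed for a polynomial rate against stateful policies, and, up to a constant factor, how many are needed for a nearly square-root rate. We have not determined the exact value of $\alpha_m$ for any $m\ge2$. In particular, the exponent in Theorem 1 depends on the class, so it does not show that $\alpha_2<1$. We also do not know whether the quasi-polynomial dependence on $kS$ can be made polynomial.

## Appendix A: Technical Proofs

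The upper bounds rest on four lemmas, which we state and prove before turning to the theorems.

**Lemma A.1.** *The simple collector is an $(n,\eta)$-collector. The threshold collector is a $(16h,\eta)$-collector.*

**Lemma A.2.** *The simple avoider is an $(n,\eta)$-avoider. The mirror avoider is an $(8\ell^2,\eta)$-avoider.*

**Lemma A.3.** *Algorithm 1 is a $4a\eta$-solver.*

**Lemma A.4.** *Run Algorithm 2 on a system of any finite length, and let $M_t$ be the largest value among its tracks in round $t$. For any path with values $r_t$ and any $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$
\sum_t(r_t-M_t)\le N+22nD^2N\log(1/\gamma).
$$

We call the path used for comparison the *reference* and denote its values by $r_t$. The start of an episode is *good* if, given the past, drawing the reference node would make the episode last to the end of the run. Otherwise it is *bad*. Each good start draws the reference with probability $1/n$, and at most one does so. Hence
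$$
E(\text{number of good starts})\le n.\tag{2}
$$

### A.1 Proof of Lemma A.1

The first assertion is immediate. For the second, let $\mu$ be the overall average of the reference. We may assume $\mu\ge\eta$.

*Part 1.* Fix $j$ and a group, and treat the group as the run in (2). Let $r_1,\dots,r_d$ denote the reference's unit averages, let $\bar r$ be their mean, and put $\Delta=d^{-1}\sum_u|r_u-\bar r|$. Suppose that $\bar r/4<\theta\le\bar r/2$.

Every bad start begins a window of units on which the reference averages less than $\bar r/2$. Selecting such windows greedily from the left gives disjoint windows that cover all bad starts. Since $\sum_u(\bar r-r_u)_+=d\Delta/2$, these windows have total length at most $d\Delta/\bar r$.

In an episode of $w$ units, the observed unit averages sum to at least $\theta(w-1)$. By (2), the expected average value in the group is at least
$$
\theta\,(1-n/d-\Delta/\bar r)\ \ge\ \bar r/8-\Delta/2 .
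$$
If $\bar r\ge2^{1-h}$, a suitable $\theta$ is drawn with probability $1/h$. Otherwise $\bar r\le2\eta$. In both cases, the expected average value is at least $(\bar r/8-\Delta/2)/h-\eta$.

*Part 2.* Let $\mathrm{Ent}=d^{-1}\sum_ur_u\log r_u-\bar r\log\bar r$. Pinsker's inequality gives $\Delta\le\sqrt{2\bar r\,\mathrm{Ent}}$.

Average over groups and over $j$. The entropies telescope in $j$, so their average is at most $\mu\log(1/\mu)/J$. By the Cauchy–Schwarz inequality, the average of $\Delta$ is at most
$$
\mu\sqrt{2\log(1/\eta)/J}\le\mu/8 .
$$
Part 1 now gives the lower bound $\mu/(16h)-\eta$. ∎

### A.2 Proof of Lemma A.2

Let $F$ be the number of episodes.

*Part 1.* The expected total value of the simple avoider equals the expected number of coins that call for a reset. This is at most $EF$.

The expected number of episodes that start on the reference is $EF/n$. All but at most one of them end with a reset triggered on the reference. Such resets have expected number at most $\sum_tr_t$. Thus $EF\le n\sum_tr_t+n$, which proves the first assertion.

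*Part 2.* Consider the mirror avoider. An episode with start $s$ and length $w$ has total value at most $2+X[s-w,s-1]/(2\ell)$.

Suppose that a round $u\ge1$ lies in $[s-w,s-1]$. Then the next start $s'$ satisfies $s'-u\ge2(s-u)$. Each round therefore lies in at most $\ell$ of these windows. Summing over episodes gives $X[1,N]\le2F+X[1,N]/2$, that is, $X[1,N]\le4F$.

By (1), each bad start $s$ has a length $w$ such that
$$
\sum_{t=s}^{s+w-1}r_t>1+\frac{X[s-w,s-1]}{2\ell}.
$$
Every completed episode has value above 1. The number of starts in $[s-w,s]$ is therefore at most
$$
1+X[s-w,s-1]\le2\ell\sum_{t=s}^{s+w-1}r_t .
$$
Select the rightmost bad start $s$, discard all bad starts in $[s-w,s]$, and repeat. If $u\in[s,s+w-1]$, the next selected start $s'$ satisfies $u-s'+1\ge2(u-s+1)$. Each round thus lies in at most $\ell$ of the selected windows $[s,s+w-1]$.

It follows that there are at most $2\ell^2\sum_tr_t$ bad starts. By (2),
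$$
EX[1,N]\le8\ell^2\sum_tr_t+4n .
$$
Dividing by $N$ completes the proof. ∎

### A.3 Proof of Lemma A.3

Let $V_i$ be the mean, over $i$-blocks, of the best path average within the block. Then $V_1\ge\dots\ge V_{Q+1}=V$, where $V$ is the benchmark. Fix the drawn index $i$, and let $\bar c_i$ be the incumbent's expected average value.

*Part 1.* Draw in advance the mode and the collector's coins for every period. Given these draws, the report of a period is a fixed function of the incumbent's starting node. The avoider therefore runs on a fixed system. In each $(i+1)$-block, take the best path of that block as the reference.

On an $i$-block, any lead over the reference is at most the best path average minus the reference's average. Tests occur with probability $1/2$. Hence the expected average report along the references is at most $(V_i-V_{i+1})/2$.

The actual incumbent's starting node is independent of the draws for the current period. Apply the collector's guarantee to the reference's leads over this incumbent. The expected average of the actual reports is at least $\{(V_{i+1}-\bar c_i)/a-\eta\}/2$.

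Combining these two estimates with the avoider's guarantee gives
$$
\bar c_i\ \ge\ V_{i+1}-ab\,(V_i-V_{i+1})-3a\eta .
$$
Let $\bar c$ be the average of $\bar c_i$ over $i$, and put $G=V_1-V$. Telescoping yields
$$
\bar c\ \ge\ V-abG/Q-3a\eta\ \ge\ V-G/(2a)-3a\eta.\tag{3}
$$

*Part 2.* In an earning period, each run of the collector lies inside a $1$-block. Compare it with the best path of that $1$-block.

On each $0$-block, hedging earns in expectation at least the incumbent's average plus the collected lead, minus $L_0^{-1/2}\le\eta$. The mode of a period is independent of its incumbent. The expected average reward of the algorithm is therefore at least
$$
\bar c+\frac12\Big(\frac{V_1-\bar c}{a}-2\eta\Big)
=\Big(1-\frac1{2a}\Big)\bar c+\frac{V+G}{2a}-\eta .
$$
By (3), this is at least $V-4a\eta$. ∎

### A.4 Proof of Lemma A.4

If the horizon interrupts an epoch, count its unfinished tick as a tick and pad the epoch with empty ticks of value zero.

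*Part 1.* Fix an epoch and its incumbent. Put $u_t=(r_t-c_t)_+$, and let $U$ be the sum of $u_t$ over one tick. The scout is on the reference with probability $1/n$, independently across rounds. Hence
$$
Ee^{-z_t}\le1-(1-e^{-u_t})/n\le e^{-u_t/(2n)} .
$$
Condition on the start of the tick, and let $x\ge0$. If $U>1+x$, the tick has not ended at the first round in which the partial sum of $u_t$ exceeds $x$. The partial sum of $z_t$ is then below 1. Markov's inequality gives
$$
\Pr(U>1+x)\le e^{1-x/(2n)} .
$$
Integrating this bound and using $D\ge4n$, we obtain
$$
E(U-D)_+\le\frac1{4n},\qquad Ee^{U/D}\le4.\tag{4}
$$

*Part 2.* Let $U_1,\dots,U_N$ be the tick sums of an epoch. Let $Z\in[0,N]$ be the total value that its solver would play. Define
$$
W=\begin{cases}-N,&\text{if the incumbent starts on the reference,}\\ \sum_iU_i-DZ,&\text{otherwise.}\end{cases}
$$
We have $DZ\le\sum_t(M_t-c_t)$. In the second case, therefore, the epoch's sum of $r_t-M_t$ is at most $W$. In the first case this sum is at most $-\sum_tz_t$. That is at most $-N$ if the epoch is complete, and at most zero otherwise. Only the last epoch can be incomplete, so
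$$
\sum_t(r_t-M_t)\le N+\sum_{\text{epochs}}W.\tag{5}
$$

Given the incumbent and the scout's draws, the solver faces a fixed system. In that system the reference has values $\min(1,U_i/D)$. By (4), in the second case,
$$
EW\le\delta DN+N/(4n)=N/(2n).
$$
The first case has probability $1/n$. Conditionally on the history before the epoch, we conclude that $EW\le-N/(2n)$.

*Part 3.* Put $w=W/(DN)$. Conditionally on the same history, $Ew\le-1/(2nD)$. By (4) and convexity, $Ee^{|w|}\le4e<11$.

For $0<\lambda\le1$ we have $e^{\lambda w}\le1+\lambda w+\lambda^2e^{|w|}$. Hence $Ee^{\lambda w}\le1$ for $\lambda=1/(22nD)$. The product of the factors $e^{\lambda w}$ over epochs is a nonnegative supermartingale. Markov's inequality and (5) give the result. ∎

### A.5 Proof of Theorem 1

Apply Lemma A.3 to the two simple subroutines with $\eta=\varepsilon/(4n)$. Then $Q=2n^3$ and $\log L_{Q+1}=O(n^3\log(n/\varepsilon))$.

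Alternatively, use the threshold collector and the mirror avoider with $\eta=(\varepsilon/200)^2$. Then $4a\eta=64h\eta\le\varepsilon$. Moreover, $Q=O(\log^4(n/\varepsilon))$ and $\log(N_1N_2)=O(\log^2(n/\varepsilon))$. Thus $\log L_{Q+1}=O(\log^6(n/\varepsilon))$.

Running the solver on consecutive blocks leaves fewer than $N$ rounds uncovered. The regret is therefore at most $\varepsilon T+N$.

Finally, take $\varepsilon=nT^{-1/(2Cn^3)}$. If $\varepsilon\le1/2$, then $N\le\sqrt T$ and the last assertion follows. Otherwise it follows from the trivial bound $T$. ∎

### A.6 Proof of Theorem 2

*Part 1.* Put $\gamma=T^{-3}$. We show by induction on $j$ that, for each $L\le T$, the regret of $P_j$ against the best path exceeds $AL^{\beta_j}$ with probability at most $2jL\gamma$. The claim is trivial when $j=0$ or $L\le A$.

Consider $P_{j+1}$ with $L>A$. Given the coins of the copies of $P_j$, Algorithm 2 faces a fixed system. Outside an event of probability at most $2jL\gamma+(L+1)\gamma\le2(j+1)L\gamma$, the following statements all hold.

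1. Every copy of $P_j$ has regret at most $AH^{\beta_j}$ on its block. In particular, no block value is truncated at 1.
2. The sum in Lemma A.4, taken for the overall best path, is at most $\Gamma$.
3. Hedging loses at most $\Gamma\sqrt H$ in every block.

In a block, the best of the hedged streams has total $B+AH^{\beta_j}M$, where $M$ is the largest block value among the tracks of Algorithm 2. The overall best path has total at most $B+AH^{\beta_j}r$, where $r$ is its own block value. The regret is therefore at most
$$
\Gamma AH^{\beta_j}+2\Gamma L/\sqrt H .
$$
Let $H_0$ be the value of $H$ before rounding, so that $H_0/2\le H\le H_0$. Since $\beta_{j+1}=2\beta_j/(2\beta_j+1)$ and $\beta_j\ge1/2$,
$$
AH_0^{\beta_j}=L/\sqrt{H_0}=A^{1/(2\beta_j+1)}L^{\beta_{j+1}}\le\sqrt A\,L^{\beta_{j+1}} .
$$
The regret is thus at most $4\Gamma\sqrt A\,L^{\beta_{j+1}}=AL^{\beta_{j+1}}$. This completes the induction.

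Taking $L=T$ gives expected regret at most $AT^{\beta_j}+2j/T$. We may assume $j\le T$, because a larger $j$ changes $T^{\beta_j}$ only by a bounded factor.

*Part 2.* For (i), use the two-track solver of Theorem 1. Here $1/\delta$ is polynomial in $n$, so $\log N=O(\log^6n)$.

For (ii), we need a one-track solver. Encode a system as a class of $n$ policies with $n$ states and $n$ actions. State $v$ takes action $v$, whose reward is
$$
\frac{\lfloor Ky_t(v)\rfloor+\sigma_t(v)/(n+1)}{K+1},\qquad K=\lceil8/\delta\rceil .
$$
The transition map reads $\sigma_t(v)$ from this reward. The policies differ only in their initial state. The reward is within $\delta/4$ of $y_t(v)$.

The one-probe upper bound in Section 2.3 now gives a one-track $\delta$-solver with $\log N$ polynomial in $n$. Part 1 with $q=1$ proves (ii). ∎

### A.7 Proof of Theorem 3

Fix a learner. We may assume that it probes exactly $m$ distinct actions in each round. Its *view* consists of its coins and its observations.

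*Part 1: the instances.* Put $d=18m$. Draw independent uniform permutations $\phi_1,\dots,\phi_{T+1}$ of $[d]$. Path $i$ occupies action $\phi_t(i)$ in round $t$. The reward of this action is
$$
\frac{\xi_{t,i}}2+\frac{\phi_{t+1}(i)}{4d},\qquad\xi_{t,i}\in\{0,1\}.
$$
The reward reveals both the bit $\xi_{t,i}$ and the *pointer* $\phi_{t+1}(i)$. Our $d$ policies have $d$ states, start at the $d$ different actions, and follow the pointers.

Under $\mathbb P_0$, the bits are independent and fair. Under $\mathbb P_1$ they remain independent. However, during a window $I$, the bits of path 1 have mean $1/2+\nu$ and those of path 2 have mean $1/2-\nu$. We call these two paths *special* and choose $I$ and $\nu$ below.

Each pointer is uniform and independent of the decision to probe it. Comparing the learner with path 1 therefore gives
$$
E_1(\text{regret})\ \ge\ \frac\nu2\,E_1\big|\{t\in I:\text{path 1 is not played}\}\big|.\tag{6}
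$$

*Part 2: choosing the window.* In this proof, an *episode* is a maximal run of consecutive rounds in which the same path is probed. The view determines all episodes.

Set $z=\lfloor T^{8/9^{m+1}}\rfloor$, $x_0=1$ and $x_{j+1}=zx_j^9$. Then $x_{m+1}\le T$. Let $T'\ge T/2$ be the largest multiple of $x_{m+1}$ not exceeding $T$, and put $\ell_j=T'/x_j$. The *windows of level $j$* are the $x_j$ aligned blocks of length $\ell_j$ in $[1,T']$.

For $j\le m$, call a window of level $j$ *blind* if every episode that starts in it has fewer than $2\ell_{j+1}$ rounds in it.

For every view, some window is blind. Indeed, if a window of level $j$ is not blind, some episode starts in it, covers a window of level $j+1$, and begins strictly before that smaller window. Start at level 0 and repeat this step as long as the current window is not blind. After $m$ steps, the current window is covered by $m$ distinct episodes that began before it. No episode can start in that window, so it is blind.

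There are thus a level $j\le m$ and a window $I$ of that level with
$$
\mathbb P_0(I\text{ is blind})\ \ge\ \kappa:=\frac1{(m+1)x_j}.
$$
Fix this window. Put $\ell=\ell_j$, $W=2\ell_{j+1}$, $h=\lceil\log_2T\rceil$ and $W'=hW$.

*Part 3: an event under $\mathbb P_0$.* Let $\mathcal G$ be the event that neither special path is probed in the round preceding $I$. By symmetry, $\mathcal G$ is independent of the view under $\mathbb P_0$. Also,
$$
\mathbb P_1(\mathcal G)=\mathbb P_0(\mathcal G)\ge1-2m/d\ge1/2 .
$$
An *excursion* is a maximal run of rounds of $I$ in which some special path is probed. Let $\mathcal E$ be the event that every excursion has length at most $W'$ and that a special path is played in at most half of the rounds of $I$.

Under $\mathbb P_0$, the conditional law of new bits and pointers does not depend on the identities of the probed paths. Given the entire view, the identities can therefore be generated in time order. Each new episode is assigned a uniform path among those that were neither probed in the previous round nor already assigned in this round. Its conditional probability of being special is at most $2/(d-2m)=1/(8m)$.

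Condition on $\mathcal G$ and on a view for which $I$ is blind. Episodes that enter $I$ from earlier rounds are not special. By Markov's inequality, a special path is played in more than half of $I$ with probability at most $1/4$.

Next consider rounds $t,t+W,\dots,t+(h-1)W$ of $I$. By blindness, no episode that starts in $I$ contains two of them. A special path is probed in all of these rounds with probability at most $8^{-h}$. An excursion longer than $W'$ thus occurs with probability at most $T8^{-h}\le1/4$. We conclude that
$$
\mathbb P_0(\mathcal E\mid\mathcal G)\ge\kappa/2.\tag{7}
$$

*Part 4: change of measure.* Condition both measures on $\mathcal G$. Form a *record* consisting of the view and, in each round of $I$, the unordered pair of actions occupied by the special paths. Stop the record at the end of $I$, or when an excursion enters its $(W'+1)$st round, before that round's rewards are seen. The stopped record determines $\mathcal E$.

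Within an excursion, the observed pointers link the two special actions from one round to the next. Only one sign remains unknown, namely which of them belongs to path 1. At the start of the excursion this sign is uniform given the record, because neither special path was probed in the previous round.

Condition on the record at the start of an excursion. Let $F\le2W'$ be the number of special bits recorded in it. Under $\mathbb P_1$, let $M_i$ be the posterior mean of the sign after $\min(i,F)$ of these bits. Then $(M_i)$ is a martingale with $M_0=0$.

We use the inequality
$$
\mathrm{KL}\{\mathrm{Ber}(1/2+u)\,\|\,\mathrm{Ber}(1/2)\}\le4u^2 .
$$
Given the sign, each special bit contributes at most $4\nu^2$ to the divergence from $\mathbb P_0$. The rest of the record contributes nothing. The mutual information between the sign and the excursion's record is therefore at most $4\nu^2E_1F$. Pinsker's inequality gives $E_1M_F^2\le8\nu^2E_1F$. Since $(M_i^2)$ is a submartingale,
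$$
E_1\sum_{i=0}^{F-1}M_i^2\le2W'E_1M_F^2\le16\nu^2W'E_1F .
$$

Given the record alone, the next special bit has mean $1/2\pm\nu M_i$. At most $2\ell$ special bits are recorded over all excursions. By the chain rule, the divergence of the stopped record under $\mathbb P_1$ from that under $\mathbb P_0$ is at most
$$
4\nu^2\cdot16\nu^2W'\cdot2\ell=128\,\nu^4\ell W' .
$$
Choose $\nu^2=\kappa/(32\sqrt{\ell W'})$, so that $\nu<1/2$. By Pinsker's inequality, the total variation distance is at most $\kappa/4$. Together with (7), this gives $\mathbb P_1(\mathcal E\mid\mathcal G)\ge\kappa/4$.

*Part 5: conclusion.* By (6),
$$
E_1(\text{regret})\ \ge\ \frac\nu2\cdot\frac\ell2\cdot\frac12\cdot\frac\kappa4
=\Big(\frac\kappa{32}\Big)^{3/2}\sqrt\ell\,\Big(\frac\ell{W'}\Big)^{1/4}.
$$
We have $\ell\ge T/(2x_j)$ and $\ell/W'=zx_j^8/(2h)$, so the powers of $x_j$ cancel. The expected regret is at least
$$
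c\,m^{-3/2}\sqrt T\,(z/\log T)^{1/4}.
$$
Since $z\ge T^{8/9^{m+1}}/2$, this is the stated bound. Some fixed reward sequence in the support of $\mathbb P_1$ gives at least this expected regret. ∎
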